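\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=1in,right=1in,top=1.1in,bottom=1.1in]{geometry}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\heading}[1]{\medskip\noindent\textit{#1}\\}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Exactness of Max-D-SW and MDS]{Exactness of the Max-D-Sliced Wasserstein distance on high-dimensional samples, with applications to MDS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Max-D-Sliced Wasserstein distance (Max-D-SW) adds one-dimensional Wasserstein distances along the best orthonormal basis of $\R^d$. For the quadratic cost it is at most $\sqrt d$ times the Wasserstein distance. We prove that on high-dimensional samples this bound is an exact equality: in a suitable basis, the optimal matching is monotone in every coordinate. For $n$-point samples from a class of heavy-tailed elliptical laws, equality holds with high probability when $n\le cd$ and is lost once $n$ exceeds $(1+\varepsilon)d$. A deterministic version holds under a restricted isometry condition. As a consequence, multidimensional scaling (MDS) of many clouds with Max-D-SW recovers a rotating covariance pattern from an arbitrarily slowly growing number of points per cloud. With tails of index $\alpha>4$, the sliced and max-sliced distances miss the same pattern whenever $n=o(d^{\alpha/(\alpha-2)})$.
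\end{abstract}

\maketitle

\section{Introduction}
This paper determines what the Max-D-Sliced Wasserstein distance computes on high-dimensional samples, and what multidimensional scaling can extract from it. The distance belongs to a family introduced by Dai and Seljak \cite{DS}. Martinez-Sermeno, Jaramillo and Van Horebeek \cite{MJV} found numerically that, on small heavy-tailed samples, it gives much better MDS pictures than the sliced and max-sliced distances. Their sample-complexity bounds do not separate it from the max-sliced distance, and they leave open the question of a theoretical property that does.

We provide such a property for the quadratic cost. If $\hat\mu_n$ and $\hat\nu_n$ are the empirical measures of two independent samples in $\R^d$, and $n$ is at most a small multiple of $d$, then with high probability
\begin{equation}\label{eq:main}
d_{\mathrm{MaxDSW}}(\hat\mu_n,\hat\nu_n)=\sqrt d\;d_{W_2}(\hat\mu_n,\hat\nu_n).
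\end{equation}
Theorem \ref{thm:main} proves this for a class of elliptical laws whose upper tails only need a finite second moment, and shows that the order $n\asymp d$ is sharp. For linear images of independent subgaussian variables it gives \eqref{eq:main} up to $n\asymp d/\log d$.

\heading{Sliced lower bounds and their equality cases}
The sum of the squared transport costs along an orthonormal basis is a lower bound for $d_{W_2}^2$. It is attained when the two laws have the same dependence structure in that basis, as happens for Gaussian laws in a suitable basis \cite{CMT}. The recent preprint \cite{OSW} optimizes this lower bound over general slicing measures. For arbitrary laws, slicing loses a great deal: the best H\"older exponents comparing $d_{W_1}$ with its sliced versions are of order $1/d$ \cite{BG,CFMW,NWS}. Sharper comparisons hold close to a discrete measure, or when mass moves to nearest atoms \cite{PS,NWS}. Independent high-dimensional samples are far apart and have no dependence structure in common by design, and we know of no earlier equality case for them.

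\heading{Comparison with sliced upper bounds}
The closest exactness result we know is due to Mahey et al.\ \cite{Mah}. When $d>2n$, sorting along one well-chosen direction induces any prescribed matching, so their sliced \emph{upper} bound is exact. The identity \eqref{eq:main} concerns the lower bound. It requires $d$ mutually orthogonal directions, all compatible with the optimal matching and all carrying the same cost. General position does not suffice for this, since a strict inequality persists under small perturbations of the points.

\heading{Consequences for pattern recognition}
When $n\le cd$, the empirical distance is useless as an estimator: its leading term does not vanish even if the two laws coincide. After squaring, however, this term is a sum of one contribution from each cloud, and the centering step of MDS reduces it to a diagonal perturbation. A similar effect is known for noisy Euclidean data \cite{HMN,PG}. The relative position of the covariances appears in a term that is smaller by a factor $\sqrt{\log(n)/d}$. Since \eqref{eq:main} is exact, we can identify that term (Theorem \ref{thm:mds}). We then treat a high-dimensional elliptical analogue of the rotation experiment in \cite{MJV}. Max-D-SW recovers the true pattern as soon as $n\to\infty$, whereas the other two distances display only the sizes of the outliers (Theorem \ref{thm:rot}).

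\heading{The method}
We build the basis from the dual variables of the assignment problem. The guiding idea is the classical fact that a matrix is doubly stochastic exactly when it maps each vector to one that it majorizes \cite{MOA}. We also borrow the dyadic decomposition of triangular truncations \cite{KP}, the block decomposition used in compressed sensing \cite{CRT}, and the completion of a tight frame to an orthonormal basis. The order $n\sqrt{2\log n}$ of the assignment problem with independent Gaussian entries is known \cite{MS,LT}; we need a weighted and dependent version. The link between the max-sliced distance and the norm of the sample covariance appears in \cite{BM,Boe}.

Section 2 collects the preliminaries. Section 3 constructs the basis and locates the threshold. Section 4 contains the applications to MDS, and Section 5 describes what remains open.

\section{Preliminaries}
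We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The vector of ones is $\one$, and $\phi^{\pm}\ge0$ are the positive and negative parts of a vector $\phi$. ``With high probability'' means with probability tending to one.

\subsection{Computation of the Wasserstein distance}
Let $n\ge2$, and let $\hat\mu_n,\hat\nu_n$ be uniform on the points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ of $\R^d$, with averages $\bar x,\bar y$. Let $X,Y$ be the matrices with these points as rows, and set $M:=XY^\top$. Then $W:=d_{W_2}(\hat\mu_n,\hat\nu_n)$ satisfies
\begin{equation}\label{eq:W}
W^2=\frac1n\big(\|X\|_F^2+\|Y\|_F^2-2\,\OPT\big),\qquad \OPT:=\max_\pi\sum_aM_{a\pi(a)},
\end{equation}
where $\pi$ runs over permutations. Let $\OPT_+\ge\OPT$ be the maximum over partial matchings, in which points may stay unmatched.

A pair $\phi,\psi\in\R^n$ is \emph{feasible} if $M_{ab}\le\phi_a+\psi_b$ for all $a,b$, and its \emph{value} is $\sum_a\phi_a+\sum_b\psi_b$. By Egerv\'ary's theorem \cite[Chapter 17]{Sch}, $\OPT$ is the least value of a feasible pair, and $\OPT_+$ is the least value of a nonnegative feasible pair.

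\subsection{Sliced and max-sliced distances}
Let $\mu^v$ be the image of $\mu$ under $x\mapsto v\cdot x$. The sliced distance $d_{\mathrm{SW}}(\mu,\nu)$ is the root mean square of $d_{W_2}(\mu^v,\nu^v)$ over the unit sphere, and the max-sliced distance $d_{\mathrm{MaxSW}}(\mu,\nu)$ is its maximum. For any $v\in\R^d$, put $(z,z'):=(Xv,Yv)$ and define the \emph{cost} of $v$ by
\begin{equation}\label{eq:F}
F(v):=d_{W_2}(\hat\mu_n^v,\hat\nu_n^v)^2=\frac1n\big(|z|^2+|z'|^2-2h(z,z')\big),
\end{equation}
where $h(z,z'):=\max_\pi\sum_az_az'_{\pi(a)}$. Sorting attains this maximum. In terms of order statistics,
\begin{equation}\label{eq:h}
h(z,z')=n\,\bar z\,\bar z'+\frac1n\sum_{a<b}(z_{(b)}-z_{(a)})(z'_{(b)}-z'_{(a)}).
\end{equation}

\subsection{Matrix estimates}
\heading{Gram matrices}
Let $w_i=A_iZ_i$, $i\le N$, where the coordinates of all the $Z_i\in\R^d$ are independent and centered, with variance one and subgaussian norm at most $\kappa$. Assume $\|A_i\|_F=1$ and $\|A_i\|^2\le\kappa^4/d$. For a unit vector $p$, the covariance of $\sum_ip_iw_i$ has trace one and norm at most $\kappa^4/d$. The Hanson--Wright inequality \cite[Theorem 6.2.1]{Ver} therefore gives
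\[
\Pb\Big(\Big|\,\big|\textstyle\sum_ip_iw_i\big|^2-1\Big|>t/2\Big)\le2e^{-c(\kappa)dt^2},\qquad0<t\le1.
\]
Let $G$ be the Gram matrix of the $w_i$, and $G_S$ its principal submatrix on $S$. A union bound over the sets $S$ and over $1/4$-nets of size $9^k$ yields
\begin{equation}\label{eq:gram}
\Pb\Big(\max_{|S|=k}\|G_S-I\|>t\Big)\le2\,(9eN/k)^k\,e^{-c(\kappa)dt^2},\qquad0<t\le1.
\end{equation}

We also use two standard facts about an $N\times d$ standard Gaussian matrix $\mathbf Z$ \cite{DSz}. If $N\ge d$, its least singular value satisfies
\begin{equation}\label{eq:smin}
\Pb\big(s_{\min}(\mathbf Z)\le\sqrt N-\sqrt d-t\big)\le e^{-t^2/2},\qquad t>0.
\end{equation}
Moreover, Chevet's inequality and Gaussian concentration give, for $r\in\R^N$ and $q\ge1$,
\begin{equation}\label{eq:chevet}
\big(\E\|\mathrm{diag}(r)\mathbf Z\|^q\big)^{1/q}\le C_q\big(|r|+\sqrt d\,\max_a|r_a|\big).
\end{equation}

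\heading{Triangular truncations}
For an $n\times n$ matrix $\Gamma$, let $\gamma(k)$ be the largest operator norm of a submatrix with at most $k$ rows and at most $k$ columns. Define
\[
\|\Gamma\|_\triangle:=\sup_{f,g\in\R^n}\big\|\big(\Gamma_{ab}\,1_{\{f_a>g_b\}}\big)_{a,b}\big\|\ \ge\|\Gamma\|.
\]
Given $f$ and $g$, list the $2n$ row and column indices so that $b$ precedes $a$ exactly when $f_a>g_b$. Each retained pair $(a,b)$ lies in opposite halves of a unique dyadic interval of positions. The intervals of length $2^{j+1}$ contribute submatrices of size at most $2^j$, on disjoint rows and disjoint columns. Hence
\begin{equation}\label{eq:tri}
\|\Gamma\|_\triangle\le\sum_{j=0}^{\lceil\log_2n\rceil}\gamma(2^j).
\end{equation}

\subsection{Multidimensional scaling}
Given distances $d_{ij}$ between $m$ objects, let $J:=I-\one\one^\top/m$ and $B:=-\frac12J(d_{ij}^2)J$. The planar MDS configuration has as coordinates the two leading unit eigenvectors of $B$, multiplied by the square roots of their eigenvalues. Adding $t_i+t_j$ to every $d_{ij}^2$, diagonal included, does not change $B$.

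\section{Main contributions}
We use the normalization of \cite{MJV}, with $p=2$.

\begin{definition}
The Max-D-Sliced Wasserstein distance is
\[
d_{\mathrm{MaxDSW}}(\mu,\nu):=\max_{v_1,\dots,v_d}\sum_{i=1}^dd_{W_2}(\mu^{v_i},\nu^{v_i}),
\]
where the maximum is over orthonormal bases of $\R^d$.
\end{definition}

Write $D:=d_{\mathrm{MaxDSW}}(\hat\mu_n,\hat\nu_n)$, and let $E$ be the span of the $2n$ points. We call a finite family $(v_k)$ a \emph{frame} if $\sum_kv_kv_k^\top$ is the orthogonal projection onto a subspace containing $E$. For a frame and an optimal permutation $\pi$,
\begin{equation}\label{eq:upper}
\sum_kF(v_k)\le\frac1n\sum_k\sum_a\big(v_k\cdot(x_a-y_{\pi(a)})\big)^2=W^2.
\end{equation}
The Cauchy--Schwarz inequality then gives $D\le\sqrt d\,W$. If equality holds, $\pi$ is optimal along each vector of a maximizing basis, which means that
\begin{equation}\label{eq:mono}
\big(v_i\cdot(x_a-x_b)\big)\big(v_i\cdot(y_{\pi(a)}-y_{\pi(b)})\big)\ge0\qquad\text{for all }i,a,b.
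\end{equation}

\subsection{A basis built from dual variables}
Fix scales $r_a,s_b>0$, and let $\rho$ be the smallest of them. Let $G$ be the Gram matrix of the $2n$ vectors $x_a/r_a$ and $y_b/s_b$, and let $\Gamma_{ab}:=M_{ab}/(r_as_b)$ be its off-diagonal block. Fix a feasible pair $(\phi,\psi)$. With $\delta:=1/100$, consider the conditions
\begin{align}
&\|G-I\|\le\delta\quad\text{and}\quad\|\Gamma\|_\triangle\le\delta,\tag{H1}\label{H1}\\
&\max(|\phi^-|,|\psi^-|)\le\delta\rho^2/\sqrt n,\tag{H2}\label{H2}\\
&\textstyle\sum_a(r_a^2+s_a^2)\le\delta\rho^2d/2.\tag{H3}\label{H3}
\end{align}
Assume \eqref{H1} and \eqref{H2}. Our goal is a basis whose total cost is at least
\[
V(\phi,\psi):=\frac1n\Big(\|X\|_F^2+\|Y\|_F^2-2\sum_a\phi_a-2\sum_b\psi_b\Big).
\]

\heading{Splitting the inner products}
Set $M':=M+\phi^-\one^\top+\one(\psi^-)^\top$, so that $M'_{ab}\le\phi_a^++\psi_b^+$. With the convention $0/0=0$, define
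\[
\theta_{ab}:=\frac{\phi_a^+}{\phi_a^++\psi_b^+},\qquad P_{ab}:=\theta_{ab}M'_{ab},\qquad Q_{ab}:=(1-\theta_{ab})M'_{ab}.
\]
Then $P+Q=M'$, $P_{ab}\le\phi_a^+$ and $Q_{ab}\le\psi_b^+$.

Let a tilde denote division of the entry $(a,b)$ by $r_as_b$. By \eqref{H2}, each of the two rank-one terms of $\widetilde M'$ has Frobenius norm at most $\delta$. Thus $\|\widetilde M'\|_\triangle\le3\delta$. Since
\[
\theta_{ab}=\int_0^11_{\{(1-u)\phi_a^+>u\psi_b^+\}}\,du,
\]
the matrix $\widetilde P$ is an average of triangular truncations of $\widetilde M'$. Consequently $\|\widetilde P\|\le3\delta$ and $\|\widetilde Q\|\le6\delta$.

\heading{Construction of a frame}
By \eqref{H1}, the map $v\mapsto(z,z')=(Xv,Yv)$ is a bijection from $E$ to $\R^n\times\R^n$. We describe vectors of $E$ by these coordinates. A family in $E$ is a frame exactly when
\begin{equation}\label{eq:frame}
\sum_kz_kz_k^\top=XX^\top,\qquad\sum_kz'_k(z'_k)^\top=YY^\top,\qquad\sum_kz_k(z'_k)^\top=M.
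\end{equation}
Let $(e_a)$ be the standard basis of $\R^n$, let $t^2:=\delta\rho^2/n$, and choose $\lambda_a,\lambda'_b\in[1/16,1/4]$. We start with $n$ row vectors, $n$ column vectors and two corrections:
\begin{equation}\label{eq:vectors}
\Big(\sqrt{\lambda_a}\,r_ae_a,\ \frac{P^\top e_a}{\sqrt{\lambda_a}\,r_a}\Big),\quad
\Big(\frac{Qe_b}{\sqrt{\lambda'_b}\,s_b},\ \sqrt{\lambda'_b}\,s_be_b\Big),\quad
\Big(-\frac{\phi^-}t,\ t\one\Big),\quad\Big(t\one,\ -\frac{\psi^-}t\Big).
\end{equation}
They satisfy the third identity in \eqref{eq:frame}. Their contribution to the first, multiplied on both sides by $\mathrm{diag}(r)^{-1}$, has norm at most
\[
\tfrac14+16(6\delta)^2+2\delta<\tfrac13.
\]
By \eqref{H1}, the part $\Theta$ of $XX^\top$ that is still missing satisfies $\Theta\succeq\frac12\mathrm{diag}(r)^2\succeq\frac12\rho^2I$. Likewise, the missing part $\Theta'$ of $YY^\top$ satisfies $\Theta'\succeq\frac12\rho^2I$. We add $n$ vectors $(z,0)$ that decompose $\Theta$ and $n$ vectors $(0,z')$ that decompose $\Theta'$. This gives a frame of $4n+2\le5n$ vectors.

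The function $h$ vanishes on the added vectors. On those in \eqref{eq:vectors}, its values are
\[
\max_bP_{ab}\le\phi_a^+,\qquad\max_aQ_{ab}\le\psi_b^+,\qquad-\sum_a\phi_a^-,\qquad-\sum_b\psi_b^-.
\]
By \eqref{eq:F} and \eqref{eq:upper}, the total cost $T$ of the frame therefore satisfies
\[
V(\phi,\psi)\le T\le W^2.
\]
Moreover $T\ge\tr(\Theta)/n>0$, and $T$ does not depend on the parameters $\lambda_a,\lambda_b'$.

\heading{From the frame to a basis}
Let $\Pi_E$ be the projection onto $E$. If a frame in $E$ has exactly $d$ vectors, the square matrix $U$ with these columns satisfies $UU^\top=\Pi_E$. By polar decomposition, $U=\Pi_EO$ with $O$ orthogonal. Since $F=F\circ\Pi_E$, the columns of $O$ form an orthonormal basis with the same costs as the frame.

A vector $v$ of a frame may be replaced by $k$ copies of $v/\sqrt k$. Do this with $k=1+\lfloor(d-5n)F(v)/T\rfloor$, assuming $d\ge5n$, and pad with zero vectors until there are $d$ of them. The square roots of the costs then add up to at least $\sqrt{(d-5n)T}$. Thus $D^2\ge(d-5n)T$, and this is trivial if $d<5n$.

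\heading{Equalizing the costs}
Now assume \eqref{H3} as well, and set $\omega:=T/d$. We remove the rounding loss by giving every vector the cost $\omega$. From $T\le W^2\le\frac{1+\delta}n\sum_a(r_a^2+s_a^2)$ we get $\omega\le\delta\rho^2/n$.

The cost of the $a$-th row vector has the form $f(\lambda_a)=\lambda_ar_a^2/n+\beta_0+\beta_1/\lambda_a$. Whatever the constants $\beta_0,\beta_1$,
\[
2\big(f(\tfrac14)-f(\tfrac18)\big)-\big(f(\tfrac18)-f(\tfrac1{16})\big)=\frac{3r_a^2}{16n}.
\]
So the range of $f$ on $[1/16,1/4]$ is an interval of length at least $\rho^2/(16n)>2\omega$. Choose $\lambda_a$ so that the cost is a positive integer multiple of $\omega$, and split the vector into copies of cost $\omega$. Treat the column vectors in the same way.

The remaining vectors form two groups. The first lies in the subspace $\{z'\in\R\one\}$ and the second in $\{z\in\R\one\}$. Both subspaces have dimension $n+1$, and on each of them $F$ equals the quadratic form $|z-z'|^2/n$. Each group has total cost at least $\rho^2/2\ge50n\omega$.

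For $0\le\sigma<\omega$ we have $\Theta\succeq\sigma\one\one^\top$. We may therefore include $(\sqrt\sigma\one,0)$ in the decomposition of $\Theta$. This vector has cost $\sigma$ and lies in both subspaces, so we can move it to the second group. Choose $\sigma$ so that the cost of the first group becomes a multiple of $\omega$. Since $T=d\omega$, the same then holds for the second group.

Each group now has cost $k\omega$ for some integer $k\ge n+1$. Its matrix $\sum vv^\top$ can thus be written as $UU^\top$, where $U$ has $k$ columns in the corresponding subspace. Every symmetric matrix is orthogonally similar to one with constant diagonal. Hence, after multiplying $U$ on the right by an orthogonal matrix, all its columns have cost $\omega$.

We obtain a frame in which every vector has cost $\omega$. It has exactly $T/\omega=d$ vectors, so $D\ge d\sqrt\omega=\sqrt{dT}$. We have proved the following.

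\begin{proposition}\label{prop:basis}
Let $(\phi,\psi)$ be feasible. Under \eqref{H1} and \eqref{H2},
\[
D^2\ge d\,V(\phi,\psi)-5nW^2.
\]
If \eqref{H3} also holds, then $D^2\ge d\,V(\phi,\psi)$. In that case, if the pair has value $\OPT$, then $D=\sqrt d\,W$.
\end{proposition}

\subsection{A deterministic criterion}
Condition \eqref{H2} involves the dual variables. When the scales are comparable, it follows from the geometry of the points. Suppose that all scales lie in $[\rho,\kappa\rho]$ and that, for a small $c>0$,
\begin{equation}\label{eq:rip}
n\le cd,\qquad\|G-I\|\le c,\qquad\gamma(k)\le c\sqrt{k/n}\quad\text{for all }k\ge1.
\end{equation}
By \eqref{eq:tri}, $\|\Gamma\|_\triangle\le5c$. So \eqref{H1} and \eqref{H3} hold if $c$ is small in terms of $\kappa$.

Take a feasible pair of value $\OPT$. Adding a suitable constant to $\phi$ and subtracting it from $\psi$, we may assume that $|\phi^-|=|\psi^-|=:\sigma$. Suppose $\sigma>0$, and put $\ell:=\sum_a\phi_a^-+\sum_b\psi_b^-\ge2\sigma$. When $\phi_a$ and $\psi_b$ are both negative, $M_{ab}\le-\phi_a^--\psi_b^-$. Therefore
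\[
-(\phi^-)^\top M\psi^-\ge\sigma^2\ell.
\]

For the opposite bound, let $k:=\lceil\ell^2/\sigma^2\rceil\le4\ell^2/\sigma^2$. Cut the entries of $\phi^-$, in decreasing order, into blocks of size $k$. The Euclidean norm of each block after the first is at most $k^{-1/2}$ times the sum of the previous block. So the norms of the blocks add up to at most $\sigma+\ell/\sqrt k\le2\sigma$. The same holds for $\psi^-$, and hence
\[
\sigma^2\ell\le4\sigma^2\kappa^2\rho^2\gamma(k)\le8c\kappa^2\rho^2\sigma\ell/\sqrt n.
\]
Thus $\sigma\le8c\kappa^2\rho^2/\sqrt n$, which gives \eqref{H2} for small $c$. Proposition \ref{prop:basis} now yields a criterion that involves no randomness.

\begin{theorem}\label{thm:det}
For every $\kappa\ge1$ there is $c>0$ with the following property. If the scales $r_a,s_b$ are within a factor $\kappa$ of each other and \eqref{eq:rip} holds, then \eqref{eq:main} holds.
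\end{theorem}

\subsection{Random clouds and the threshold}\label{sec:random}
From now on the points are independent, and
\begin{equation}\label{eq:model}
x_a=R_a\Sigma^{1/2}Z_a,\qquad y_b=R'_b(\Sigma')^{1/2}Z'_b,\qquad\kappa^{-1}I\preceq\Sigma,\Sigma'\preceq\kappa I.
\end{equation}
The coordinates of the $Z_a,Z_b'$ are independent and centered, with variance one and subgaussian norm at most $\kappa$. The radii $R_a,R'_b$ are independent of them, and are independent copies of a variable $R$ with a fixed law. We assume that $\E R^2<\infty$ and that $R$ is bounded away from zero, normalized so that $\operatorname{ess\,inf}R=1$. Constants $c,C$ depend only on $\kappa$ and the law of $R$. Limits hold along every admissible sequence of parameters, and so are uniform in $\Sigma,\Sigma'$.

Take $r_a:=R_a\sqrt{\tr\Sigma}$ and $s_b:=R'_b\sqrt{\tr\Sigma'}$. Then $G$ does not depend on the radii, and $\gamma(k)\le\max_{|S|=2k}\|G_S-I\|$ for $k\le n$.

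\heading{Bounded radii}
Let $n\le cd/\log d$. Apply \eqref{eq:gram} to sets of size $2k$ with $t=C\sqrt{k\log(d)/d}$, for each $k\le n$. For large $C$ the failure probabilities are at most $d^{-2k}$, and their sum is at most $1/d$. Outside this event \eqref{eq:rip} holds, with a constant as small as we wish. If $R$ is bounded, Theorem \ref{thm:det} applies.

\heading{Heavy tails}
In the rest of this section the $Z_a,Z_b'$ are standard Gaussian. Assume for now that $n\to\infty$ and $n\le cd$. By \eqref{eq:gram}, for each $k\le n$,
\[
\max_{|S|=2k}\|G_S-I\|\le C\sqrt{k\log(en/k)/d}+Cd^{-1/4}
\]
outside an event of probability $2e^{-\sqrt d}$. The sum in \eqref{eq:tri} is then at most $C\sqrt{n/d}+Cd^{-1/4}\log d$. So, for small $c$ and large $d$,
\begin{equation}\label{eq:H1prob}
\Pb\big(\text{\eqref{H1} fails}\big)\le e^{-\sqrt d/2}.
\end{equation}
Since $\rho^2\ge d/\kappa$, for small $c$ we also have
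\begin{equation}\label{eq:H3prob}
\text{\eqref{H3} holds whenever }\ \xi:=\frac1n\sum_a\big(R_a^2+(R'_a)^2\big)\le2\,\E\xi.
\end{equation}
This event has high probability. Nonnegative pairs satisfy \eqref{H2} automatically. To obtain \eqref{eq:main}, it remains to show that $\OPT_+=\OPT$ with high probability.

\heading{The size of the optimal partial matching}
Put $\tau^2:=\tr(\Sigma\Sigma')$ and $L:=\sqrt{2\log n}$. Write
\[
M_{ab}=\tau R_aR'_b\,g_{ab},\qquad g_{ab}=Z_a^\top AZ'_b,\qquad A:=\Sigma^{1/2}(\Sigma')^{1/2}/\tau.
\]
The singular values of $A$ satisfy $\sum_i\sigma_i^2=1$ and $\sigma_i^2\le\kappa^4/d$. If $L^2\le d/(2\kappa^4)$, then
\begin{equation}\label{eq:mgf}
\E e^{Lg_{ab}}=\prod_i(1-L^2\sigma_i^2)^{-1/2}\le n\exp\big(\kappa^4L^4/(2d)\big).
\end{equation}
In the present range this is eventually at most $2n$. Hence $g_a^*:=\max_bg_{ab}$ satisfies $\Pb(g_a^*>L+u)\le2e^{-Lu}$ for $u>0$.

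Let $\mathbf R,\mathbf R'$ be the vectors of radii. Every partial matching $\mathcal M$ satisfies
\begin{equation}\label{eq:match}
\frac1\tau\sum_{(a,b)\in\mathcal M}M_{ab}\le L\sum_{(a,b)\in\mathcal M}R_aR'_b+\mathcal E,\qquad
\mathcal E:=|\mathbf R'|\Big(\sum_aR_a^2(g_a^*-L)_+^2\Big)^{1/2},
\end{equation}
and $\E\mathcal E^2\le Cn^2/L^2$. So $\OPT_+/(\tau nL)$ is at most $|\mathbf R||\mathbf R'|/n+\mathcal E/(nL)$, which tends to $\E R^2$ in mean square.

For a lower bound, let $\Lambda$ and $\Lambda'$ be the Gram matrices of $(A^\top Z_a)_a$ and $(AZ'_b)_b$. By \eqref{eq:gram}, with high probability their entries are within $d^{-1/4}$ of those of $I$ and, for small $c$,
\begin{equation}\label{eq:Lambda}
\|\Lambda-I\|\le10^{-4},\qquad\|\Lambda'-I\|\le10^{-4}.
\end{equation}
Given the radii and the $Z'_b$, the rows of $g$ are independent centered Gaussian vectors with covariance $\Lambda'$.

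Fix $\eta>0$. For each integer $0\le j\le\eta^{-2}$, consider the rows and columns with radius in $[j\eta,(j+1)\eta)$, and let $p_j$ be the probability of this interval. Let these rows choose, one after another, the free column of their class with the largest $g_{ab}$, and keep the pair if $g_{ab}>0$. By the Sudakov--Fernique inequality, the best of $k$ free entries has conditional mean at least $1-o(1)$ times the expected maximum of $k$ independent standard Gaussians. The latter is $(1+o(1))\sqrt{2\log k}$. Summing,
\[
\liminf\frac{\E\,\OPT_+}{\tau nL}\ge\sum_j(j\eta)^2p_j,
\]
and the right side tends to $\E R^2$ as $\eta\to0$.

The nonnegative gap between $\OPT_+/(\tau nL)$ and its upper bound thus tends to zero in mean. Since that upper bound converges in mean square, we conclude that
\begin{equation}\label{eq:size}
\frac{\OPT_+}{\tau nL}\longrightarrow\E R^2\qquad\text{in mean square.}
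\end{equation}

\heading{The optimal partial matching is perfect}
By \eqref{eq:match} and \eqref{eq:size}, every optimal partial matching $\mathcal M$ satisfies
\[
|\mathbf R|^2+|\mathbf R'|^2-2\sum_{(a,b)\in\mathcal M}R_aR'_b=o_\Pb(n).
\]
The left side is the sum of $(R_a-R'_b)^2$ over $\mathcal M$ plus the squared radii of the unmatched points. So all but $o_\Pb(n)$ rows are matched with $|R_a-R'_b|\le0.01$. Also, all but $o_\Pb(n)$ rows have $g_a^*\le1.01L$.

Call a pair \emph{light} if $M_{ab}\le1.1\tau L$, and let $p_*:=\Pb(R\le1.01)>0$. It follows that, with high probability, every optimal partial matching has at least $p_*n/2$ light pairs.

Fix $a,b$. Let $\mathcal M^{ab}$ be an optimal partial matching of the points other than $x_a,y_b$, chosen as a function of those points. If $\OPT_+>\OPT$, then some $\mathcal M^{ab}$ is optimal for the whole problem. In that case we gain nothing by replacing a light pair $e=(a',b')$ of $\mathcal M^{ab}$ with $(a,b')$ and $(a',b)$. As all radii are at least one, this forces
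\begin{equation}\label{eq:cavity}
U_e:=\frac{M_{ab'}+M_{a'b}}{\tau\sqrt{(R_aR'_{b'})^2+(R_{a'}R'_b)^2}}\le\frac{1.1L}{\sqrt2}\le0.78L\qquad\text{for every light }e\in\mathcal M^{ab}.
\end{equation}

Condition on everything except $Z_a$ and $Z'_b$. Suppose that $\mathcal M^{ab}$ has at least $p_*n/2$ light pairs, and that \eqref{eq:Lambda} holds with the indices $a$ and $b$ deleted. Both events are determined by the conditioning. Then $(U_e)$ is a centered Gaussian vector with covariance between $(1-10^{-4})I$ and $(1+10^{-4})I$. It has the law of $(\sqrt{1-10^{-4}}\,\zeta_e+U'_e)$, where the $\zeta_e$ are independent standard Gaussians and the $U_e'$ are centered Gaussians of variance at most $2\cdot10^{-4}$.

Thus \eqref{eq:cavity} requires that some $U'_e<-0.05L$, or that all $\zeta_e\le0.9L$. For large $n$ we have $\Pb(\zeta_e>0.9L)\ge n^{-0.82}$, so the conditional probability of \eqref{eq:cavity} is at most
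\[
n^{-11}+\exp(-p_*n^{0.18}/2).
\]
A union bound over the $n^2$ pairs $(a,b)$ shows that $\OPT_+=\OPT$ with high probability. This proves \eqref{eq:main}.

For later use, note that $\frac1n\sum_{a,b}M_{ab}\le\OPT\le\OPT_+$, and that the left side has second moment $\tau^2(\E R^2)^2$. By uniform integrability, \eqref{eq:size} also holds for $\OPT$.

\heading{More points than dimensions}
Finally, let $d\to\infty$, $n\ge(1+\varepsilon)d$ and $\log n=o(d)$. The right side of \eqref{eq:mgf} is eventually at most $n^2$, so all $g_{ab}\le3L$ with high probability. Then $\OPT/n\le3\tau L|\mathbf R||\mathbf R'|/n=o_\Pb(d)$, and
\begin{equation}\label{eq:Wlarge}
W^2\ge\frac1n\big(\|X\|_F^2+\|Y\|_F^2\big)-o_\Pb(d).
\end{equation}

Set $\beta:=1-(1+\varepsilon)^{-1/2}$, $c':=\beta/(2\sqrt\kappa)$ and $k:=\lceil\eta n\rceil$, with $0<\eta\le\beta/12$. Suppose that $z=Xv$ has $z_{(n-k+1)}-z_{(k)}\le c'$ for some unit vector $v$. Then there are $u\in\R$ and a set $S$ of $n-2k$ indices such that
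\[
|Z_a\cdot\Sigma^{1/2}v-u/R_a|\le c',\qquad a\in S.
\]
Project $\R^S$ onto the orthogonal complement of $(1/R_a)_{a\in S}$. For fixed $S$ and given the radii, this turns the matrix with rows $Z_a$ into an $(n-2k-1)\times d$ standard Gaussian matrix. The display says that its least singular value is at most $c'\sqrt{\kappa n}=\beta\sqrt n/2$.

For large $n$ we have $\sqrt{n-2k-1}-\sqrt d\ge3\beta\sqrt n/4$. By \eqref{eq:smin}, the probability that such a $v$ exists is at most $\binom n{2k}e^{-\beta^2n/32}$. This tends to zero if $\eta$ is small in terms of $\varepsilon$. The same argument applies to $Y$.

By \eqref{eq:h}, with high probability every unit vector therefore satisfies
\[
\frac1nh(Xv,Yv)\ge(v\cdot\bar x)(v\cdot\bar y)+(\eta c')^2.
\]
Sum over a basis and use $\bar x\cdot\bar y=o_\Pb(1)$. Together with \eqref{eq:F}, \eqref{eq:Wlarge} and the Cauchy--Schwarz inequality, this gives $D^2/d\le W^2-(\eta c')^2d$ with high probability. We have now proved all three parts of the main result.

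\begin{theorem}\label{thm:main}
In the model \eqref{eq:model} there is $c>0$, depending only on $\kappa$ and the law of $R$, such that the following statements hold.
\begin{enumerate}
\item[(i)] If $R$ is bounded and $2\le n\le cd/\log d$, then with probability at least $1-1/d$,
\[
d_{\mathrm{MaxDSW}}(\hat\mu_n,\hat\nu_n)=\sqrt d\;d_{W_2}(\hat\mu_n,\hat\nu_n).
\]
\item[(ii)] If the $Z_a,Z'_b$ are Gaussian, $n\to\infty$ and $n\le cd$, the same identity holds with high probability. Here $R$ may be unbounded, with only $\E R^2<\infty$.
\item[(iii)] If the $Z_a,Z'_b$ are Gaussian, $d\to\infty$, $n\ge(1+\varepsilon)d$ and $\log n=o(d)$, then for some $c_\varepsilon>0$, with high probability,
\[
\frac1d\,d_{\mathrm{MaxDSW}}(\hat\mu_n,\hat\nu_n)^2\le d_{W_2}(\hat\mu_n,\hat\nu_n)^2-c_\varepsilon d.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In (iii), $W^2$ is of order $d$, so the two distances differ by a constant factor. In (i) and (ii), the nonconvex maximization over bases reduces to one assignment problem.

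Optimal permutations and the property \eqref{eq:mono} are unchanged when either cloud is translated. So the version that aggregates squares, as in \cite{DS}, satisfies $\max\sum_iF(v_i)=W^2$ for arbitrary centers.
\end{remark}

\section{Applications to pattern recognition}
Consider $m$ independent clouds of $n$ points. The $i$-th cloud has data matrix $X_i$ and is drawn from the law $\mu_i$ of $R\Sigma_i^{1/2}Z$. Here $Z$ is standard Gaussian, and $R$ and the $\Sigma_i$ are as in Section \ref{sec:random}. Throughout this section $\E R^4<\infty$, $n\to\infty$ and $m\ge d$.

\subsection{What MDS reads from Max-D-SW}
Let $n\le cd$. Let $D_{ij}$ be the empirical Max-D-SW distances and $B$ their centered Gram matrix. Put
\[
t_i:=\frac1n\|X_i\|_F^2,\qquad K_{ij}:=\frac12\Big(t_i+t_j-\frac{D_{ij}^2}d\Big),
\]
so that $B=d\,JKJ$.

Fix $i\ne j$, and apply Proposition \ref{prop:basis} to these two clouds with a nonnegative pair of value $\OPT_+$. We have $W^2\le2(t_i+t_j)$, and always $K_{ij}\le t_i+t_j$. Using \eqref{eq:H3prob}, we get
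\[
\frac{\OPT}n\le K_{ij}\le\frac{\OPT_+}n+(t_i+t_j)\Big(\frac{5n}d\,1_{\{\xi>2\E\xi\}}+1_{\{\text{\eqref{H1} fails}\}}\Big).
\]

Given the radii, the fourth moment of $t_i+t_j$ is at most $C(d\xi)^4$. Also,
\[
\E\big[\xi^21_{\{\xi>2\E\xi\}}\big]\le4\operatorname{Var}(\xi)\le C/n.
\]
With \eqref{eq:H1prob}, the error term therefore has second moment at most $Cn+Cd^2e^{-\sqrt d/4}=o(dL^2)$. By \eqref{eq:size} for $\OPT$ and $\OPT_+$,
\begin{equation}\label{eq:K}
\E\Big(K_{ij}-L\,\E[R^2]\sqrt{\tr(\Sigma_i\Sigma_j)}\Big)^2=o(dL^2),
\end{equation}
uniformly over $i\ne j$. On the diagonal, the same expectation is at most $Cd^2$. Its total contribution is $Cmd^2=o(m^2dL^2)$, because $m\ge d$. Summing over all entries proves the next result.

\begin{theorem}\label{thm:mds}
Let $\E R^4<\infty$, $n\to\infty$, $n\le cd$ and $m\ge d$. Set $H_{ij}:=\sqrt{\tr(\Sigma_i\Sigma_j)/d}$. Then the centered Gram matrix of the empirical Max-D-SW distances satisfies
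\[
\frac1m\bigg\|\frac{B}{\E[R^2]\,d^{3/2}\sqrt{2\log n}}-JHJ\bigg\|_F\longrightarrow0\qquad\text{in mean square.}
\]
\end{theorem}

By Gelbrich's formula \cite{Gel}, the true Wasserstein distances have centered Gram matrix $\E[R^2]\,JH^*J$, where $H^*_{ij}$ is the nuclear norm of $\Sigma_i^{1/2}\Sigma_j^{1/2}$. Up to scale, sampling replaces the nuclear norm of this matrix by its Frobenius norm.

\subsection{A rotating pattern with heavy tails}
Let $d$ be even and fix $0<\beta<1$. Let $\Sigma_i$ be block diagonal, with each $2\times2$ block obtained by rotating $\mathrm{diag}(1+\beta,1-\beta)$ through the angle $\pi i/m$. Thus $\tr\Sigma_i=d$. Let the radii be Pareto:
\[
\Pb(R>t)=t^{-\alpha},\qquad t\ge1,\qquad\text{for some }\alpha>4.
\]

\heading{The true pattern and Max-D-SW}
With $\vartheta_i:=2\pi i/m$, a computation on one block gives
\[
H_{ij}=\sqrt{1+\beta^2\cos(\vartheta_i-\vartheta_j)},\qquad
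H^*_{ij}=d\sqrt{1-\tfrac{\beta^2}2+\tfrac{\beta^2}2\cos(\vartheta_i-\vartheta_j)}.
\]
Both $H$ and $H^*/d$ have the form $f(\vartheta_i-\vartheta_j)$, where $f$ is smooth, even and strictly decreasing on $[0,\pi]$. Its Fourier coefficients are
\[
\hat f(k)=\frac1\pi\int_0^\pi(-f'(\vartheta))\,\frac{\sin k\vartheta}k\,d\vartheta,\qquad k\ge1.
\]
For $k\ge2$ we have $|\sin k\vartheta|<k\sin\vartheta$ on $(0,\pi)$. Hence $\hat f(1)>\max_{k\ge2}|\hat f(k)|$.

For large $m$, the leading eigenspace of each centered circulant matrix is therefore spanned by $(\cos\vartheta_i)_i$ and $(\sin\vartheta_i)_i$, with a spectral gap of order $m$. So the true Wasserstein pattern is the regular polygon $(\cos\vartheta_i,\sin\vartheta_i)$. If $n\le cd$, then Theorem \ref{thm:mds}, Weyl's inequality and the Davis--Kahan theorem show that the empirical Max-D-SW configuration converges to this polygon, up to scale and an orthogonal map.

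\heading{The max-sliced distance}
For the other two distances, assume $n=o(d^{\alpha/(\alpha-2)})$. With $b_n:=n^{1/\alpha}\sqrt d$, this says that $\sqrt n=o(b_n)$. Let $T_i$ be the largest squared radius in cloud $i$, divided by $n^{2/\alpha}$. We first show that, for $i\ne j$, the empirical max-sliced distances $d_{ij}$ satisfy
\begin{equation}\label{eq:maxsw}
\frac n{b_n^2}\,d_{ij}^2-\max(T_i,T_j)\longrightarrow0\qquad\text{in mean square.}
\end{equation}

For the lower bound, let $v$ be the direction of the point with the largest radius, say in cloud $i$. Then $\sqrt n\,d_{ij}\ge|X_iv|-|X_jv|$. The first term is at least $b_n(\sqrt{T_i}-o_\Pb(1))$, and the second is $O_\Pb(\sqrt n)$.

For the upper bound, let $N$ be the matrix obtained by stacking $X_i$ and $X_j$. By \eqref{eq:F} and \eqref{eq:h},
\[
n\,d_{ij}^2\le\|N\|^2+2n|\bar x||\bar y|=\|N\|^2+O_\Pb(d).
\]
For fixed $\eta>0$, only $O_\Pb(1)$ rows have radius above $\eta n^{1/\alpha}$. They are asymptotically orthogonal, so their submatrix has norm at most $b_n(\sqrt{\max(T_i,T_j)}+o_\Pb(1))$. By \eqref{eq:chevet}, the other rows have expected norm at most $C(\eta b_n+\sqrt n)$. Letting $\eta\to0$ gives \eqref{eq:maxsw} in probability. Finally, $\sqrt n\,d_{ij}\le\|X_i\|+\|X_j\|$, and \eqref{eq:chevet} bounds the $q$-th moment of $\|X_i\|/b_n$ for every $4<q<\alpha$. This gives the convergence in mean square.

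Since $\max(T_i,T_j)=T_i+T_j-\min(T_i,T_j)$, the rescaled Gram matrix satisfies
\[
\Big\|\frac n{b_n^2}B-B^0\Big\|_F=o_\Pb(m),\qquad B^0:=\frac12J\big(\min(T_i,T_j)\big)J\succeq0.
\]
The diagonal contributes only $O_\Pb(\sqrt m)$ to this error. Let $u\in\R^m$ be a deterministic unit vector. The $T_i$ are i.i.d., so $\E[u^\top B^0u]\le\E T_1\le C$. Also $\|B^0\|\le\sum_iT_i=O_\Pb(m)$. Hence $|B^0u|=O_\Pb(\sqrt m)$.

Let $\Phi_m$ be the empirical distribution function of the $T_i$. From $\min(T_i,T_j)=\int_0^\infty1_{\{T_i>t\}}1_{\{T_j>t\}}\,dt$, the nonzero spectrum of $2B^0/m$ is that of the kernel
\[
\Phi_m(\min(s,t))-\Phi_m(s)\Phi_m(t)\qquad\text{on }(0,\infty).
\]
Now $\Phi_m(t)$ converges to $\exp(-t^{-\alpha/2})$ uniformly, in probability. On $[1,2]$ the limiting kernel is the covariance of a time-changed Brownian bridge, which has infinite rank. So the second eigenvalue of $B^0$ is at least $cm$ with high probability. By Weyl's inequality, each of the two leading unit eigenvectors $e$ of $B$ satisfies
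\[
|e\cdot u|\le\frac{|B^0u|+o_\Pb(m)}{cm-o_\Pb(m)}\longrightarrow0.
\]

\heading{The sliced distance}
Let $\Psi_i(v)$ be the nonincreasing rearrangement of $X_iv/\sqrt n$. The empirical sliced distances are the distances between the $\Psi_i$ in the Hilbert space $L^2(\mathbb S^{d-1};\R^n)$, with normalized measure. So $B$ is the Gram matrix of the centered $\Psi_i$, and $B\succeq0$.

We have $\E\Psi_i(v)=(v^\top\Sigma_iv)^{1/2}\chi$ for a vector $\chi$ that depends on neither $i$ nor $v$, with $|\chi|^2\le\E R^2$. Moreover $\int(v^\top\Sigma_iv-1)^2dv\le C/d$. Thus each $\E\Psi_i$ is within $C/\sqrt d$ of the constant $\chi$. By independence, every deterministic unit vector $u$ satisfies
\begin{equation}\label{eq:swupper}
\E[u^\top Bu]\le Cm/d+\E R^2\le Cm/d.
\end{equation}

To bound the second eigenvalue $\lambda_2(B)$ from below, let $w_i\in\R^2$ be the spherical average of the two largest entries of $n^{-1/\alpha}X_iv$. Then $n^{1/\alpha-1/2}w_i$ is the image of $\Psi_i$ under a linear contraction. Therefore
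\begin{equation}\label{eq:lines}
\lambda_2(B)\ge n^{2/\alpha-1}\min_{\mathcal L}\sum_i\operatorname{dist}(w_i,\mathcal L)^2,
\end{equation}
where $\mathcal L$ runs over the affine lines of the plane.

Fix a large $\ell$ and $k\in\{0,1,2\}$. With probability bounded below, exactly $k$ radii of cloud $i$ lie in $[\ell n^{1/\alpha},(\ell+1)n^{1/\alpha}]$ and all the others are at most $n^{1/\alpha}$. On this event, replace the large radii by $\ell n^{1/\alpha}$ and the others by zero. Sorting is a contraction in the supremum norm, and $\Pb(R|\zeta|>t)\le Ct^{-\alpha}$ for an independent standard Gaussian $\zeta$. So the replacement moves $w_i$ by at most $C$ in conditional expectation, with $C$ independent of $\ell$.

The $k$ remaining points are asymptotically orthogonal. The modified $w_i$ therefore converges in probability to $\ell q_k$, where, for independent standard Gaussians $\zeta_1,\zeta_2$,
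\[
q_0=(0,0),\qquad q_1=(\E\zeta_1^+,0),\qquad q_2=\big(\E\max(\zeta_1^+,\zeta_2^+),\ \E\min(\zeta_1^+,\zeta_2^+)\big).
\]
By Markov's inequality and independence, with high probability a fixed fraction of the $w_i$ lies in each of three discs centered at the $\ell q_k$, whose radius does not depend on $\ell$. The $q_k$ are not collinear. So, for large $\ell$, every line is at distance at least one from one of the discs.

Now \eqref{eq:lines} gives $\lambda_2(B)\ge cm\,n^{2/\alpha-1}$. By \eqref{eq:swupper}, each of the two leading unit eigenvectors satisfies
\[
(e\cdot u)^2\le\frac{u^\top Bu}{\lambda_2(B)}=O_\Pb\Big(\frac{n^{1-2/\alpha}}d\Big)\longrightarrow0.
\]
The comparison of the three distances can now be stated.

\begin{theorem}\label{thm:rot}
In the rotating family, let $n\to\infty$ and $m\ge d$. The true Wasserstein pattern is the regular polygon with vertices $(\cos\vartheta_i,\sin\vartheta_i)$.
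\begin{enumerate}
\item[(i)] Let $n\le cd$, and let $\hat p_1,\dots,\hat p_m$ be the planar MDS configuration obtained from the empirical Max-D-SW distances. After a common scaling and a common orthogonal map,
\[
\frac1m\sum_{i=1}^m\big|\hat p_i-(\cos\vartheta_i,\sin\vartheta_i)\big|^2\longrightarrow0\qquad\text{in probability.}
\]
\item[(ii)] Let $n=o(d^{\alpha/(\alpha-2)})$, which includes the whole range in {\rm(i)}. For the sliced distance and for the max-sliced distance, each of the two leading unit eigenvectors $e$ of the centered Gram matrix satisfies $e\cdot u\to0$ in probability, for every deterministic sequence of unit vectors $u\in\R^m$. In particular, both MDS coordinates are asymptotically uncorrelated with the true pattern.
\end{enumerate}
\end{theorem}

\begin{remark}
In (i), \eqref{eq:K} and the law of large numbers give $D_{ij}^2/d^2\to2\E R^2$ in probability for every $i\ne j$. So the empirical distances do not approach the true ones, and yet the pattern is recovered. This is a rigorous instance of the observation in \cite{MJV} that sample complexity does not predict the quality of MDS.
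\end{remark}

\section{Conclusion}
For the laws considered here, Max-D-SW coincides with the rescaled Wasserstein distance until the sample size reaches the order of the dimension. Its sampling error is then nearly additive across clouds, a form of error that MDS tolerates. The errors of the sliced and max-sliced distances instead create a spurious pattern of their own.

Several questions remain. We locate the threshold only between $cd$ and $(1+\varepsilon)d$, and the non-Gaussian case carries a logarithmic loss. The results on MDS require many clouds. Finally, everything here concerns $p=2$, exact maximization and large dimension, so it does not account for the planar experiments of \cite{MJV} or for the case $p=1$.

\end{document}
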